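# Logarithmic iteration counts and superlinear accuracy for the residual matrix p-th root method with unrestricted step lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual method for the p-th root of a symmetric positive definite matrix has one free parameter per iteration, the step length. We study how much can be gained from this parameter alone. We work in exact arithmetic, start from zero, and allow real steps of any sign and size, prescribed from p, bounds on the spectrum and the target accuracy. For every $p\ge2$ and condition number $\kappa$, relative accuracy $\varepsilon$ is reached in $O(\log(\kappa/\varepsilon)\log(1/\varepsilon))$ iterations, in any dimension. For fixed $\varepsilon$ this is optimal up to a constant, even among all methods built from matrix products and linear combinations. For fixed $\kappa$ and large $N$, a suitable schedule of $N$ steps has error at most $\exp(-N^{c\log N})$. The schedules pass through very large iterates. They show what the method can achieve in principle and are not intended for floating-point use.

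**Key words:** Matrix p-th roots, residual methods, step-length schedules, lower bounds.

## 1 Introduction

Let $A$ be symmetric and positive definite (SPD), and let $p\ge 2$ be an integer. De Abreu and Raydan [9] compute the SPD solution of

$$F(X)=X^p-A=0 \tag{1}$$

with an iteration of the following form.

**Algorithm 1** Residual algorithm with step lengths $\lambda_0,\dots,\lambda_{N-1}$

1. Choose $X_0$ commuting with $A$.
2. For $k=0,\dots,N-1$, set $X_{k+1}=X_k-\lambda_k(X_k^p-A)$.

They use the Barzilai–Borwein step and prove local convergence. They relate the iteration count to $\chi=\kappa^{(p-1)/p}$, the condition number of $F'$ at the root, where $\kappa$ is that of $A$. We ask how far any other choice of steps can improve the method.

Scale $A$ so that its spectrum lies in $[1/\kappa,1]$. Let $N_p(\kappa,\varepsilon)$ be the least $N$ for which a single list of real step lengths, run from $X_0=0$, gives

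$$\|A^{-1/p}X_N-I\|_2\le\varepsilon \tag{2}$$

for all such $A$ of all orders. Throughout, $\kappa\ge4$ and $\varepsilon\le1/16$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

The dimension-free bounds that we know in the literature for methods of this kind grow like a power of $\kappa$ times $\log(1/\varepsilon)$. On linear problems with condition number $\chi$, the worst-case asymptotic factor of the Barzilai–Borwein step is $(\chi-1)/(\chi+1)$ [16], and Young's Chebyshev steps need about $\sqrt\chi\log(1/\varepsilon)$ iterations [17]. Altschuler and Parrilo obtain the exponent $0.786\ldots$ of $\chi$ for smooth strongly convex functions [2], and Young's rate for separable ones, using random steps [3]. For a gradient method for the square root, Jain et al. [12] prove a bound $O(\kappa^{3/2}\log(1/\varepsilon))$, and a lower bound of order $\kappa$ for constant steps. Newton-type methods [11] and composite rational approximations [10] are much faster, but they change the iteration.

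There is also an apparent obstruction. At the root, the derivative of the $N$-step map has the eigenvalues $\prod_k(1-\lambda_kpa^{(p-1)/p})$, where $a$ runs over the eigenvalues of $A$. By Chebyshev's theorem, a schedule that reduces every small initial error by a factor $\varepsilon$ needs $N\ge c\sqrt\chi\log(1/\varepsilon)$.

We show that this obstruction does not apply to computing the root from $X_0=0$. For even and odd $p$ alike,

$$N_p(\kappa,\varepsilon)\le C\log\frac\kappa\varepsilon\,\log\frac1\varepsilon,
\qquad
N_p(\kappa,\varepsilon)\le(\log\kappa)^4\exp\Big(C\sqrt{\log\log(\kappa/\varepsilon)}\Big).$$

Together with a classical degree argument, the first bound gives $N_p=\Theta(\log\kappa)$ for fixed $\varepsilon$. The second shows that, for fixed $\kappa$, the number of correct digits attainable with $N$ steps grows faster than every power of $N$.

The main point is that, far from the root, Algorithm 1 can be programmed through its step lengths. The proofs borrow several ideas.

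- Programs that add a polynomial to a register come from Ben-Or and Cleve [5]. Lemma 2(ii) below is a one-register version of the limiting squaring rule of Bringmann, Ikenmeyer and Zuiddam [7].
- Magnifying a smooth map to imitate a simple operation is common for narrow neural networks [14].
- Evaluating a polynomial with few calls to its argument is a theme of catalytic computing [1, 15]. There several registers are available, while here there is only one.
- Lemma 3 is a quantitative instance of the near-constancy of the Karlin–McGregor function [6, 13].

Section 2 develops the programs. Section 3 applies them to (1) and gives the lower bound. Section 4 treats related equations, and Section 5 discusses the limitations of the results.

## 2 A general analysis for one-register programs

When $X_0$ is a polynomial in $A$, the variables separate in an eigenbasis, as in [9]. Each eigenvalue $a$ follows the recursion

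$$x\leftarrow x-\lambda(x^p-a), \tag{3}$$

with the same $\lambda$ for all $a$.

A *program* acts on one real register $z$. Its instructions are squarings $z\leftarrow z^2$ and linear instructions $z\leftarrow\beta_1z+\beta_2a+\beta_3$. It computes a polynomial $\Psi(z,a)$. After merging consecutive linear instructions, a program with $\ell$ squarings has $\ell+1$ linear ones.

**Lemma 1** *Let a program with $\ell$ squarings compute $\Psi$. Let $M\ge2$ bound the absolute values of its coefficients, and of its register when it is run from $z=0$ with $a\in[0,1]$. For every $t\ge M^{C(\ell+1)}$ there are $11\ell+10$ real step lengths with the following property. For all $a\in[0,1]$ and $|w|\le t^{-2p}$, recursion (3) carries $x=t^2(1+w)$ to within $M^{C(\ell+1)}/t$ of $\Psi(0,a)$.*

**Proof.** Write $x=K(1+w)$ and call $K\ne0$ the base. For $r\ne0$, the step $\lambda=(1-1/r)K^{1-p}$ gives $(K/r)(1+w')$, where

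$$w'=\big(p-(p-1)r\big)w+(r-1)\big(aK^{-p}-w^2H(w)\big),\qquad H(w)=\frac{(1+w)^p-1-pw}{w^2}. \tag{4}$$

The coefficient of $w$ vanishes at $r_*=p/(p-1)$.

We store the register value $z$ as $x=t^2(1+t^{-p}z)$. In this proof $|z|\le CM$, and the constants in $O(\cdot)$ are at most $M^C$.

*Restoring the format.* Suppose that the base is $t^2(b+O(1/t))$ with $b\in\{r_*^{-1},r_*^{-2}\}$, and that $w=t^{-2p}v$ with $v=O(1)$. Let $\theta$, $1/\theta$ and $\gamma$ be $O(1)$. Take two steps with ratios $r_1,r_2$, where $r_2=-\theta t^p/(p-1)$ and $r_1$ is chosen to make the final base $t^2(1+\gamma t^{-p})$. Then $r_1=O(t^{-p})$.

By (4), the first step gives $w=t^{-2p}(pv-b^{-p}a+O(1/t))$ and a base with $1/K=O(t^{-p-2})$. The second step multiplies $w$ by $p+\theta t^p$ and adds $O(t^{-3p})$. The stored value is now

$$\theta(pv-b^{-p}a)+\gamma+O(1/t). \tag{5}$$

*Squaring.* From the stored value $z$, one step with $r=r_*$ gives

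$$b=r_*^{-1},\qquad v=\frac a{p-1}-\frac p2z^2+O(1/t).$$

With $\theta=-2/p^2$ and $\gamma=0$, the value (5) is $z^2$ plus a constant multiple of $a$, up to $O(1/t)$. We absorb that multiple into the next linear instruction, which enlarges $M$ by a constant factor. A squaring thus takes three steps.

*Linear instructions.* Take two steps whose coefficients of $w$ in (4) are $1/t$ and $\phi t^{1-p}$, where $\phi=O(1)$. Since $2p\ge p+2$, the first gives $w=t^{-p-1}(z+O(1/t))$. The second gives

$$b=r_*^{-2},\qquad v=\phi z+\frac{r_*^pa}{p-1}+O(1/t).$$

Now (5) equals $\theta\big(p\phi z+(r_*^{p+1}-r_*^{2p})a\big)+\gamma+O(1/t)$, and $r_*^{p+1}\neq r_*^{2p}$. So four steps realize any linear instruction with coefficients $O(1)$ and $|\beta_2|\ge1$. A general instruction is the composition of two such, with $a$-coefficients $\beta_2+M+1$ and $-(M+1)$. It takes eight steps.

*Output.* The ratio $r=t^{2-p}$ gives $K=t^p$ and $w=t^{-p}(e_pz+O(1/t))$, where $e_2=1$ and $e_p=p$ for $p>2$. The step $\lambda=K^{1-p}$ then gives

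$$x=K\big(1+w-(1+w)^p+aK^{-p}\big)=-(p-1)e_pz+O(1/t).$$

We absorb the constant factor into the last linear instruction.

The total is $3\ell+8(\ell+1)+2$ steps. The initial stored value is at most $t^{-p}$ in absolute value. Each instruction adds an error $O(1/t)$ and is $CM$-Lipschitz on the range considered. By induction the accumulated error is at most $M^{C(\ell+1)}/t\le1$, so the register stays in that range. $\square$

We say that $\Psi(z,a)$ has *cost* at most $\ell$ if it is a coefficientwise limit of polynomials computed with at most $\ell$ squarings. These have degree at most $2^\ell$, so the convergence is uniform on compact sets. Cost is subadditive under composition, and bounds on the cost pass to limits.

For a polynomial $G(a)$, let $S(G)$ be the cost of $z+G(a)$. This measures the work of adding $G$ to the register without destroying its content.

**Lemma 2** *Let $G,G'$ be real polynomials in $a$.*

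*(i) $S(G)=0$ if $G$ is affine, and $S(\beta G+G')\le S(G)+S(G')$ for real $\beta$.*

*(ii) $S(G^2)\le2S(G)+1$ and $S(GG')\le4S(G)+4S(G')+2$.*

*(iii) $S(G)\le4d^2$ if $\deg G\le d$.*

*(iv) The product $zG(a)$ has cost at most $3S(G)+2$.*

**Proof.** For (i), rescale the register before and after adding $G$.

For (ii), put $w=sG+s^2z$. As $s\to0$,

$$(w+w^2-sG)/s^2=z+G^2+O(s),$$

and $w+w^2$ takes one squaring. For the product use $4GG'=(G+G')^2-(G-G')^2$.

For (iii), let $d\ge1$ and let $m$ be the power of two in $[d,2d)$. The polynomials $(a-i)^m$, $0\le i\le m$, span those of degree at most $m$. Each has $S\le m-1$ by (ii).

For (iv), put $w=(s^2G+s^3z)^2+s^2G$. Then

$$(w-w^2-s^2G)/(2s^5)=zG+O(s). \tag{6}$$

$\square$

Fractional powers come from the slow passage of a quadratic map between its two fixed points. For $0<h\le1/16$ put

$$\mu=1+h,\quad\nu=1-h,\quad f(y)=\mu y-hy^2,\quad \alpha(h)=\frac{\log(1/\nu)}{\log\mu}=1+h+O(h^2).$$

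Superscripts on $f$, and on $\Lambda$ and $g_q$ below, denote iterates.

**Lemma 3** *There is $P_0=P_0(h)\in[-1,1]$ such that the real polynomial*

$$Z_{h,n}(z)=e^{P_0}\nu^{-n}\big(1-f^{2n}(\mu^{-n}z)\big),$$

*which takes $2n$ squarings, satisfies*

$$|z^{\alpha(h)}Z_{h,n}(z)-1|\le C(e^{-1/h}+R\mu^{-n})$$

*whenever $1/R\le|z|\le R$, $|\arg z|\le1/5$ and $R\mu^{-n}\le1/100$.*

**Proof.** Let $\omega=\log\mu$ and $\alpha=\alpha(h)$. In the variable $u=y/(1-y)$, the map $f$ is $u\mapsto u(\mu+u)/(1+\nu u)$. In the variable $\zeta=\log u$ it is

$$\Lambda(\zeta)=\zeta+\omega+\int_\mu^{1/\nu}\frac{u\,dv}{v(v+u)}=\zeta+\alpha\omega-\int_\mu^{1/\nu}\frac{dv}{v+u}.$$

The interval of integration has length at most $2h^2$. If $|\operatorname{Im}\zeta|\le\pi/2$, then $|v+u|\ge\max(1,|u|)$ and $\operatorname{Re}\frac u{v+u}\ge0$. With $\xi=\operatorname{Re}\zeta$, it follows that

$$\operatorname{Re}\Lambda(\zeta)\ge\xi+\omega,\qquad|\Lambda'(\zeta)-1|\le2h^2e^{-|\xi|},$$

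$$|\Lambda(\zeta)-\zeta-\omega|\le2h^2\min(1,e^{\xi}),\qquad|\Lambda(\zeta)-\zeta-\alpha\omega|\le2h^2e^{-\xi}.$$

Along an orbit, the numbers $2h^2e^{-|\xi|}$ sum to at most $4h^2/(1-1/\mu)\le1/2$. Hence orbits that start in the strip $|\operatorname{Im}\zeta|\le1$ stay in $|\operatorname{Im}\zeta|\le3/2$, and every iterate of $\Lambda$ is 2-Lipschitz on the former strip.

On $|\operatorname{Im}\zeta|\le1/2$ define $T_{i,j}(\zeta)=\Lambda^{i+j}(\zeta-i\omega)-j\alpha\omega$. The estimates above give

$$|T_{i+1,j}-T_{i,j}|\le4h^2e^{\xi}\mu^{-i-1},\qquad|T_{i,j+1}-T_{i,j}|\le2h^2e^{-\xi}\mu^{-j}.$$

So $T_{i,j}$ has an analytic limit $T$ as $i,j\to\infty$, and

$$|T-T_{n,n}|\le8he^{|\xi|}\mu^{-n}. \tag{7}$$

Since $T_{i,j}(\zeta+\omega)=T_{i-1,j+1}(\zeta)+\alpha\omega$, the function $P(\zeta)=T(\zeta)-\alpha\zeta$ has period $\omega$. It is real on the real axis. Using (7) with $n=0$ and $0\le\xi\le\omega$, together with $0<\alpha-1\le1/4$, we get $|P|\le1$ on the strip. Its Fourier coefficients therefore satisfy $|P_k|\le e^{-\pi|k|/\omega}$. As $\omega\le h$,

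$$|P(\zeta)-P_0|\le Ce^{-1/h}\qquad\text{for }|\operatorname{Im}\zeta|\le1/4. \tag{8}$$

The point $y=\mu^{-n}z$ corresponds to $u=e^{\zeta-n\omega}$, where $\zeta=\log z-\log(1-y)$. Here $\zeta=\log z+O(R\mu^{-n})$ and $|\operatorname{Im}\zeta|\le1/4$. After $2n$ iterations, $u$ becomes

$$u'=\nu^{-n}\exp T_{n,n}(\zeta),\qquad |u'|\ge\mu^n/(2R).$$

Since $1-f^{2n}(y)=1/(1+u')$, the claim follows from (7) and (8). $\square$

For superlinear accuracy we need a long program that imitates a short one to high order, and whose perturbations are arbitrary to that order. The short one cannot be the identity, because a nonlinear composition of real quadratics has negative Schwarzian derivative. We use the square instead.

**Lemma 4** *For every $m\ge1$ there are a real polynomial $E(w)$, computed with $O(m^5)$ squarings, and a vector $\delta^*\in\mathbb R^{m+1}$ with the following property. Define $Q(w;\delta)=w_{m+1}$ by $w_0=w$ and $w_{j+1}=E(w_j+\delta_j)$ for $0\le j\le m$. Then*

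$$Q(w;\delta^*)=w^2+O\big((w-1)^{m+1}\big),$$

*and the degree-$m$ Taylor polynomials at $w=1$ of the functions $\partial Q/\partial\delta_j\,(w;\delta^*)$ are linearly independent.*

**Proof.** Let $b=2^{1/(m+1)}$, and define $Q_0$ like $Q$, with $w^b$ in place of $E(w)$. Then

$$Q_0(w;0)=w^2,\qquad\frac{\partial Q_0}{\partial\delta_j}(w;0)=2b^{-j}w^{x_j},\qquad x_j=2-b^j.$$

The Taylor coefficients of these derivatives at $w=1$ form the matrix $\Omega_{ij}=2b^{-j}\binom{x_j}{i}$, $0\le i,j\le m$.

The nodes $x_j$ lie in $(0,1]$ and are at least $1/(2m+2)$ apart. Let $L_j$ be their Lagrange polynomials and $\Delta$ the forward difference. Newton's formula $L_j(x)=\sum_i\Delta^iL_j(0)\binom xi$ shows that $(\Omega^{-1})_{ji}=b^j\Delta^iL_j(0)/2$. These entries are at most $(4m(m+1))^m$ in absolute value.

Let $q$ be a large even multiple of $m$. Choose $h$ with $\alpha(h)^q=b$, so that $h$ is of order $1/(qm)$, and put $n=\lceil2/h^2\rceil$. Let $E$ be the $q$-fold composition of $Z_{h,n}$.

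We compare $Q$ and $Q_0$ on the complex polydisc $|w-1|\le\rho$, $|\delta_j|\le\rho$, where $\rho=1/(100(m+2))$. Use the logarithm $v$ of the current value as a coordinate. On $|v|\le1/10$, adding $\delta_j$ moves $v$ by at most $2\rho$ and is $(1+2\rho)$-Lipschitz. By Lemma 3, $Z_{h,n}$ acts there as $v\mapsto-\alpha v+O(e^{-1/h})$.

Without the error terms we obtain $Q_0$. Its orbits stay in $|v|\le4\rho(m+2)=1/25$, and the product of all its Lipschitz constants is at most $2(1+2\rho)^{m+1}\le3$. There are $q(m+1)=O(1/h)$ error terms. For small $h$, induction shows that the perturbed orbits stay in $|v|\le1/10$ and that

$$|Q-Q_0|\le\eta:=Ch^{-1}e^{-1/h}.$$

Let $\Gamma(\delta)$ be the vector of the first $m+1$ Taylor coefficients of $Q(w;\delta)-w^2$ at $w=1$. By Cauchy's estimates there is $B=e^{Cm^2}$, independent of $q$, such that in the maximum norm

$$\|\Omega^{-1}\|\le B,\quad\|\Gamma(0)\|\le B\eta,\quad\|\Gamma'(\delta)-\Omega\|\le B(\eta+\|\delta\|)\quad\text{for }\|\delta\|\le1/B.$$

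Taking $q/m$ to be a large enough constant gives $\eta\le1/(8B^4)$. Then $\delta\mapsto\delta-\Omega^{-1}\Gamma(\delta)$ maps the real ball of radius $1/(4B^2)$ into itself, with derivative of norm at most $1/2$. At its fixed point $\delta^*$ we have $\Gamma(\delta^*)=0$, and $\Gamma'(\delta^*)$ is invertible. Finally, $E$ takes $2nq=O(m^5)$ squarings. $\square$

As a consequence, a polynomial in $G$ of any degree can be added to the register with only three calls to $G$.

**Lemma 5** *For $d\ge1$ and real polynomials $G,v_0,\dots,v_d$ in $a$,*

$$S\Big(\sum_{i=0}^dv_iG^i\Big)\le3S(G)+Cd^6\big(1+\max_iS(v_i)\big).$$

**Proof.** Apply Lemma 4 with $m=2d+1$. Choose real vectors $e^{(i)}$ such that

$$\nabla_\delta Q(w;\delta^*)\cdot e^{(i)}=(w-1)^i+O\big((w-1)^{m+1}\big).$$

For a small parameter $s$ put

$$w=1+sG+\tfrac12s^mz,\qquad\delta=\delta^*+\sum_{i=0}^ds^{m-i}v_i(a)e^{(i)}.$$

Since $\delta-\delta^*=O(s^{d+1})$, the terms of $Q$ of order two or more in $\delta-\delta^*$ are $O(s^{m+1})$. Hence, as polynomials in $s,z,a$,

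$$Q(w;\delta)=(1+sG)^2+s^m\Big(z+\sum_iv_iG^i\Big)+O(s^{m+1}).$$

Subtract $(1+sG)^2$, divide by $s^m$ and let $s\to0$.

Forming $w$ costs $S(G)$, and the subtraction costs at most $2S(G)+1$. The copies of $E$ cost $O(m^6)$. Each of the $m+1$ additions of a $\delta_j$ costs at most $\sum_iS(v_i)$. $\square$

**Lemma 6** *Let $G_{j+1}(a)=V_j(G_j(a),a)$ for $0\le j<k$, where the real polynomials $V_j$ have total degree at most $d_0$, and $d_0\ge2$. With $C$ depending on $d_0$:*

*(i) $S(G_k)\le(1+S(G_0))e^{C\sqrt k}$.*

*(ii) If $G_0=1$, and $b\not\equiv0$ and $b'$ are affine in $a$, then the polynomial $b^{\,d_0^k}G_k(b'/b)$ has $S\le e^{C\sqrt k}$.*

**Proof.** Split the recursion into at most $\lceil\sqrt k\rceil$ blocks of length at most $\lceil\sqrt k\rceil$. A block of length $r$ has the form

$$G_{j+r}=\sum_{i+l\le d}c_{il}\,a^lG_j^i,\qquad d=d_0^r.$$

Lemmas 2(iii) and 5 give $S(G_{j+r})\le3S(G_j)+Cd^8$, and (i) follows.

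Binary powering is a recursion of this type, with $V_j(g,a)$ equal to $g^2$ or $b(a)g^2$. So (i) implies

$$S(b^n)\le e^{C\sqrt k}\qquad\text{for affine }b\text{ and }0\le n\le d_0^k. \tag{9}$$

For (ii), put $\widehat G_j=b^{\,d_0^j}G_j(b'/b)$, which is a polynomial because $\deg G_j\le d_0^j$. A block now reads

$$\widehat G_{j+r}=\sum_{i+l\le d}c_{il}\,(b')^l\,b^{(d-i)d_0^j-l}\,\widehat G_j^{\,i}.$$

All exponents are nonnegative. By (9) and Lemma 2, the coefficient of each $\widehat G_j^{\,i}$ has $S\le e^{C\sqrt k}$. Lemma 5 gives $S(\widehat G_{j+r})\le3S(\widehat G_j)+e^{C\sqrt k}$, and $S(\widehat G_0)=0$. $\square$

## 3 Analysis for the matrix p-th root

We begin with the lower bound. The argument is classical, and it covers adaptive rules such as the one in [9].

**Theorem 1** *Let $N\le c(\log\kappa+\log\log(1/\varepsilon))-C$. There is a diagonal $A$ with spectrum in $[1/\kappa,1]$ for which (2) fails for every $X_0=c_0I+c_1A$ and all real step lengths, even if they are chosen with knowledge of $A$. It also fails for every matrix obtained from $I$ and $A$ by real linear combinations and $N$ products.*

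**Proof.** Suppose that a real polynomial $x$ of degree at most $d$ approximates $a^{1/p}$ on $[1/\kappa,1]$ with relative error at most $\varepsilon$.

If $\kappa\ge4^p$, then $x(4^p/\kappa)-x(1/\kappa)\ge\kappa^{-1/p}$, while Markov's inequality gives $|x'|\le Cd^2$. Hence $d+1\ge c\kappa^{(p-1)/(2p)}$. For smaller $\kappa$ this is trivial.

Next, the polynomial $x(\sigma^p)-\sigma$ is bounded by $\varepsilon$ on $[4^{-1/p},1]$. By the Bernstein–Walsh inequality it is bounded by $\varepsilon C^{d+1}$ on the unit circle. Its derivative at zero is $-1$, so $d+1\ge c\log(1/\varepsilon)$.

For $N$ as in the statement, $d=p^N$ violates one of these bounds. The best relative error of degree $d$ on the interval therefore exceeds $\varepsilon$. By the alternation theorem [8], the same holds on some set of $d+2$ points. Take these as the eigenvalues of $A$. Every matrix in the statement is a polynomial in $A$ of degree at most $d$. $\square$

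For the upper bounds we must move from zero to the format of Lemma 1. For an integer $q\ge2$ let $g_q(y)=(qy-y^q)/(q-1)$. This function is at most 1 for $y\ge0$. On $[0,1]$ it is increasing and satisfies

$$g_q(y)\ge y+\frac{y(1-y)}{q-1},\qquad1-g_q(y)\le\frac q2(1-y)^2.$$

Consequently, for $q\le p+1$,

$$0\le1-g_q^n(y)\le2^{-2^j}\qquad\text{if }y\in[1/\kappa,1]\text{ and }n\ge C\log\kappa+j. \tag{10}$$

**Lemma 7** *For $K\ge C$ there are $O(\log\kappa+\log\log K)$ step lengths that carry $x=0$ to $K(1+w)$ with $|w|\le K^{-p}$, for all $a\in[1/\kappa,1]$.*

**Proof.** Put $K_j=Kr_*^{n-j}$ and $\eta=K^{-p}$. The step $\lambda=K_0$ gives $x=K_0y_0$ with $y_0=a$. For $0\le j<n$, the step $\lambda=K_j^{1-p}/p$ carries $K_jy_j$ to $K_{j+1}y_{j+1}$, where

$$y_{j+1}=g_p(y_j)+\frac{aK_j^{-p}}{p-1}.$$

On $[1,1+\eta]$ we have $g_p\ge1-C\eta^2\ge1-\eta$. Induction now gives

$$\min\big(g_p^j(a),1-\eta\big)\le y_j\le1+\eta.$$

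By (10), $|y_n-1|\le\eta$ for some $n=O(\log\kappa+\log\log K)$. $\square$

**Theorem 2** *For every $p\ge2$, $\kappa\ge4$ and $\varepsilon\le1/16$,*

$$N_p(\kappa,\varepsilon)\le C\log(\kappa/\varepsilon)\log(1/\varepsilon).$$

*In particular, $N_p(\kappa,\varepsilon)=\Theta(\log\kappa)$ for fixed $p$ and $\varepsilon$.*

**Proof.** Let $m$ be the least power of two above $C\log(1/\varepsilon)$. Choose $h$, of order $1/m$, with

$$\alpha(h)=1+\frac{1-1/p}m.$$

Then $(a^{-\alpha(h)})^ma^{m+1}=a^{1/p}$. Put $n=\lceil Cm\log(\kappa/\varepsilon)\rceil$. By Lemma 3 with $R=\kappa$, the polynomial $Z_{h,n}(a)^ma^{m+1}$ approximates $a^{1/p}$ on $[1/\kappa,1]$ with relative error $O(m(e^{-1/h}+\kappa\mu^{-n}))$. This is at most $\varepsilon/3$ when the constants are large.

We compute this polynomial as follows.

1. Form $1-f^{2n}(\mu^{-n}a)$, which lies in $[0,1]$.
2. Square it $\log_2m$ times.
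3. Multiply by $a$ a total of $m+1$ times.
4. Multiply by the constant $e^{mP_0}\nu^{-mn}=2^{O(n)}$.

In stage 3 we use (6) with $G=a$ and a fixed $s$. Each multiplication takes two squarings and has error $O(s)$ for $|z|\le2$. The final absolute error is at most $ms\,2^{O(n)}$, which is below $\varepsilon/(3\kappa)$ for $s=2^{-Cn}$.

The resulting program has $\ell=O(n)$ and $M=2^{O(n)}$. Lemma 1 with $t=2^{Cn^2}$ reproduces it to within $\varepsilon/(3\kappa)$ in $O(n)$ steps. Lemma 7 with $K=t^2$ supplies the starting point in $O(\log\kappa+\log n)$ further steps. The last assertion follows from Theorem 1. $\square$

The programs of Lemma 6 involve nested limits, so the size of $t$ is less explicit. We bound it by quantifier elimination, in the following form [4, Theorem 14.16]. Take a real formula with one free variable, a block of $n$ existential variables and a block of two universal variables. Suppose that its polynomials have degree at most $d$ and integer coefficients of bit size at most $\tau$. Then it is equivalent to a Boolean combination of sign conditions on integer polynomials of bit size at most $\tau d^{O(n)}$.

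**Lemma 8** *Let $\kappa$ and $1/\varepsilon$ be integers. Suppose that $\Psi$ has cost at most $\ell$, and that $\Psi(0,a)$ approximates $a^{1/p}$ on $[1/\kappa,1]$ with relative error at most $\varepsilon/2$. Then*

$$N_p(\kappa,\varepsilon)\le C\big(\ell^2+\log\kappa+\log\log(1/\varepsilon)\big).$$

**Proof.** Put $n=11\ell+10$. Let $x_n$ be the result of $n$ steps of (3) from $K(1+w)$, with $a=\sigma^p$. Consider this statement about $K$:

$$\exists\lambda_0,\dots,\lambda_{n-1}\ \forall\sigma,w:\quad\big(\sigma>0,\ 1\le\kappa\sigma^p\le\kappa,\ w^2K^{2p}\le1\big)\Rightarrow\varepsilon^{-2}(x_n-\sigma)^2\le\sigma^2.$$

It holds for all large $K$, by Lemma 1 applied to a fixed program close enough to $\Psi$.

Its polynomials have degree at most $C^n$ and bit size at most $C^n\log(\kappa/\varepsilon)$. Its truth is therefore determined by the signs of integer polynomials in $K$ of bit size at most $B=C^{n^2}\log(\kappa/\varepsilon)$. By Cauchy's root bound, these signs are constant for $K\ge2^{B+2}$. So the statement holds at $K=2^{B+2}$. Lemma 7 reaches this base in $O(\log\kappa+\log B)$ steps. $\square$

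**Theorem 3** *For every $p\ge2$, $\kappa\ge4$ and $\varepsilon\le1/16$,*

$$N_p(\kappa,\varepsilon)\le(\log\kappa)^4\exp\Big(C\sqrt{\log\log(\kappa/\varepsilon)}\Big).$$

*In particular, for fixed $p$ and $\kappa$ and each large $N$, some schedule of $N$ real steps from $X_0=0$ achieves (2) with $\varepsilon=\exp(-N^{c\log N})$, for all SPD matrices with spectrum in $[1/\kappa,1]$.*

**Proof.** We may round $\kappa$ and $1/\varepsilon$ up to integers. Let $d_0\ge p+2$ be a fixed power of two, let $k=\lceil C\log\log(\kappa/\varepsilon)\rceil$, and put $D=d_0^k$.

*Approximation on $[1/2,1]$.* We use the inverse Newton iterations [11], started from $G=1$. Let $U(x)$ be the result of $k$ steps of $G\leftarrow G(2-xG)$. Let $V(x)$ be the result of $k-1$ steps of $G\leftarrow G(p+1-xG^p)/p$, followed by $G\leftarrow xG^{p-1}$.

In the first iteration $xG$ evolves by $g_2$, and in the second $x^{1/p}G$ evolves by $g_{p+1}$. By (10), for $x\in[1/2,1]$,

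$$|\log(xU(x))|\le\eta,\qquad|\log(x^{-1/p}V(x))|\le\eta,\qquad\eta=2^{-2^{k-C}}.$$

*Splitting the spectrum.* Let $J=\lceil\log_2\kappa\rceil+2$, and put

$$b_0=2,\qquad b_j=a+2^{1-j}\quad(0<j<J),\qquad b_J=a.$$

All ratios $x_j=b_{j+1}/b_j$ lie in $[1/2,1]$ when $a\in[1/\kappa,1]$. Define the polynomials

$$U_j=b_j^DU(x_j),\qquad V_j=b_j^DV(x_j),\qquad W_j=b_0\cdots b_j,\qquad W_{-1}=1.$$

Starting from $z_0=1/2$, compute

$$z_{j+1}=z_j^{2D}\,W_{j-1}^{2D-1}\,b_j^{D-2}\,U_j,\qquad0\le j\le J-2. \tag{11}$$

Then $W_0z_0=1$ and $W_{j+1}z_{j+1}=(W_jz_j)^{2D}x_jU(x_j)$. Hence $|\log(W_jz_j)|\le(2D)^j\eta$. The output is

$$\Psi=2^{1/p}z_{J-1}^D\prod_{j<J}V_j=2^{1/p}(W_{J-1}z_{J-1})^D\prod_{j<J}V(x_j).$$

Since $\prod_{j<J}x_j=a/2$,

$$|\log(a^{-1/p}\Psi)|\le\big((2D)^J+J\big)\eta.$$

Here $\log(2D)^J=O(k\log\kappa)$ and $\log(1/\eta)\ge c2^k$. So the right side is at most $\varepsilon/4$ when the constant in $k$ is large.

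*Cost.* By Lemma 6(ii) and (9), each of $U_j$, $V_j$ and $b_j^{D-2}$ has $S\le e^{C\sqrt k}$. The polynomial $W_j$ has degree at most $J\le D$. Applying (9) to its monomials gives $S(W_j)\le Je^{C\sqrt k}$. By Lemma 6(i), a bound of the same form holds for $W_j^{2^i}$ whenever $2^i\le D$. The product of these $O(k)$ powers is $W_j^{2D-1}$.

Raising the register to the power $D$ or $2D$ takes $O(k)$ squarings. By Lemma 2(iv), each update (11) therefore costs at most $Je^{C\sqrt k}$, and $\Psi$ costs at most $J^2e^{C\sqrt k}$. Lemma 8 gives the first assertion.

For the second, take $\varepsilon=\exp(-N^{c\log N})$ with $c$ small. The bound is then at most $N$ for large $N$. $\square$

## 4 Some related problems

The same steps along the residual of (1) can compute any fixed real power $A^\theta$. Choose $\theta'\in[1/2,3/2)$ with $\theta+\theta'$ an integer. In the proof of Theorem 2, take $\alpha(h)=1+\theta'/m$ and multiply by $a$ exactly $m+\theta+\theta'$ times. The bound is unchanged, except that its constant also depends on $\theta$.

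This applies to the inverse, which is treated in [9] through the equation $AX-I=0$. With that residual and $X_0=0$, the matrix $I-AX_N$ is a polynomial in $A$ of degree at most $N$ with constant term 1. A fixed accuracy therefore needs at least order $\sqrt\kappa$ steps in the worst case. Steps along the residual of $X^2-A$ reach the same accuracy for $A^{-1}$ in $O(\log\kappa)$ iterations.

Algorithm 1 can also imitate other methods, if it starts from a sufficiently large multiple of $I$ that depends on the accuracy. By Horner's rule and Lemmas 1 and 2, it approximates any real polynomial in $A$ of degree $d$ arbitrarily well in $22d+10$ steps. By Lemma 6, it reproduces $k$ steps of any fixed polynomial iteration $G\leftarrow V(G,A)$ from $G=I$ arbitrarily well in $e^{O(\sqrt k)}$ steps.

Finally, take the quadratic equation $X^2+B_1X+B_0=0$ of [9], where $B_0$ and $B_1$ are symmetric and commute, and $A=B_1^2/4-B_0$ is SPD. From $X_0=-B_1/2$, the substitution $Y=X+B_1/2$ turns its residual iteration into Algorithm 1 with $p=2$ and $Y_0=0$. Theorems 2 and 3 apply to $Y$.

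## 5 Final remarks

With unrestricted real step lengths, the residual method has the best possible order of dependence on the condition number at fixed accuracy, for every $p$. Its attainable error at fixed condition number decays faster than any geometric rate. Hence no lower bound of order $\kappa^c$, or of order $(\log(1/\varepsilon))^c$, holds for Algorithm 1 without a further restriction on the steps, the iterates or the initial guess.

The results have clear limits. Each schedule is designed for one target accuracy, and only its last iterate is controlled. The intermediate iterates are huge, so a line search such as the one in [9] would reject them, and we make no claim of stability under rounding. The upper bounds use $X_0=0$. They do not cover the interpolating initial guess of [9], whose residual is singular.

The exact dependence on the accuracy remains open. For fixed $\kappa$ and small $\varepsilon$, Theorems 1 and 3 place $N_p$ between $c\log\log(1/\varepsilon)$ and $\exp(C\sqrt{\log\log(1/\varepsilon)})$.
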